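# How much convexification do KKT conditions in minmax programming need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For minmax programs with locally Lipschitz data and an inner semicontinuous solution mapping, Zemkoho obtained Karush–Kuhn–Tucker conditions at a single inner solution, in terms of the Clarke subdifferential. We show that no smaller subdifferential can be used. Any subdifferential that obeys three elementary calculus rules and yields these conditions under pointwise inner semicontinuity contains Clarke's, for every locally Lipschitz function at every point. Under inner calmness, the Michel–Penot subdifferential is the smallest closed-valued choice at points of directional differentiability. We then ask when the conditions hold with arbitrary, possibly nonconvex, derivate containers. Given inner semicontinuity, Mangasarian–Fromovitz qualifications and smooth outer constraints, a homotopy condition on the solution mapping suffices, and it is exact within a class of positively homogeneous mappings. In this setting, convex solution sets suffice in every dimension. Lipschitz continuity of the solution mapping, with a unique inner solution at the reference point, suffices if and only if there are at most two outer variables.

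**Keywords:** minmax programming; optimality conditions; inner semicontinuity; Clarke subdifferential; Michel–Penot subdifferential; derivate container

**AMS Subject Classifications:** 49K35; 90C47; 49J52

## 1. Introduction

This article concerns the minmax program

$$\text{(P)}\qquad \text{minimize }\ \varphi(x):=\sup_y\{f(x,y)\mid g(x,y)\le 0\}\quad\text{subject to }\ G(x)\le 0.$$

The functions $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ are locally Lipschitz. As our subject is the inner problem, we take $G:\mathbb R^n\to\mathbb R^k$ continuously differentiable. The set of inner maximizers is denoted by $S(x)$.

Given a generalized gradient $D$, the Karush–Kuhn–Tucker (KKT) conditions at $\bar z=(\bar x,\bar y)$ ask for numbers $\alpha_j,\beta_i\ge0$ with

$$0\in Df(\bar z)-\sum_{i\in I}\beta_i\,Dg_i(\bar z)+\sum_{j\in J}\alpha_j\,(\nabla G_j(\bar x),0), \tag{1.1}$$

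where $I$ and $J$ index the active constraints.

Zemkoho [18] gave two optimality theorems for (P) with general Lipschitz data. His Theorem 3.1 uses the basic (limiting) subdifferential and a convex combination over $n+1$ inner solutions. His Theorem 3.2 assumes inner semicontinuity of $S$ and reaches (1.1) at one inner solution, but with the larger Clarke subdifferential. Some enlargement is necessary. For $f(x,y)=|x|-|y|$, the origin is optimal, yet zero is not a basic subgradient of $f$ or of $-f$ there. We ask how large it has to be.

Guo, Ye and Zhang [6] later obtained conditions with one inner solution for smooth data under several sets of assumptions. For nonsmooth data, Jiang and Chen [8] studied local minimax points by means of Clarke derivatives. Calmness assumptions on the inner solutions appear in Benko and Mehlitz [1], Ma, Yao, Ye and Zhang [9], and Ma and Ye [10].

The closest lower bound that we know is Ioffe's [7, Theorem 9]. It says that the basic subdifferential is the smallest closed-graph subdifferential that is exact on convex functions and satisfies a sum rule and Fermat's rule at minimizers. Clarke's is therefore the smallest such object with convex values. That result assumes both a closed graph and convexity. Ours assumes neither.

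Our results, all under standard constraint qualifications (CQs), are as follows.

* If a subdifferential with elementary calculus gives (1.1) whenever $S$ is inner semicontinuous at $\bar z$, it contains the Clarke subdifferential of every locally Lipschitz function (Theorem 3.1).
* If $S$ is inner calm at $\bar z$, the Michel–Penot subdifferential can be used. No closed-valued subdifferential improves on it at a point of directional differentiability (Proposition 2.2 and Theorem 3.2).
* If $S$ is inner semicontinuous and *essential* at $\bar z$, a homotopy property defined in Section 4, then (1.1) holds with the limits of gradients of any uniformly Lipschitz smooth approximations of the data (Theorem 4.1). This covers convex solution sets, and it allows a nonconvex subdifferential strictly smaller than Clarke's.
* Essentiality is also necessary within a class of positively homogeneous solution mappings (Theorem 5.1). When $S(\bar x)=\{\bar y\}$, Lipschitz continuity of $S$ guarantees the conclusion of Theorem 4.1 exactly for $n\le2$ (Theorem 5.2).

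Section 2 collects the tools, Sections 3–5 contain these results, and Section 6 concludes.

## 2. Tools from variational analysis and topology

We write $\mathbb B$ for the closed Euclidean unit ball and $t^+:=\max\{t,0\}$. Let $F$ be locally Lipschitz. Its basic subdifferential is $\partial F(z)$; see [12,15]. Its *Clarke subdifferential* $\bar\partial F(z)$ [4] and its *Michel–Penot subdifferential* $\partial^\diamond F(z)$ [11] are the compact convex sets with support functions

$$F^\circ(z;d)=\limsup_{z'\to z,\ t\downarrow0}\frac{F(z'+td)-F(z')}{t},\qquad F^\diamond(z;d)=\sup_w\,\limsup_{t\downarrow0}\frac{F(z+tw+td)-F(z+tw)}{t}.$$

By [4, Theorem 2.5.1],

$$\bar\partial F(z)=\operatorname{co}\{\lim\nabla F(z_l)\mid z_l\to z,\ F\text{ is differentiable at }z_l\}. \tag{2.1}$$

By a *subdifferential* we mean any rule $D$ that assigns a set $DF(z)\subseteq\mathbb R^N$ to each locally Lipschitz $F:\mathbb R^N\to\mathbb R$ and each $z$, for all $N$, and satisfies:

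* **(D1)** $DF(z)\subseteq\bar\partial F(z)$ if $F$ is convex or concave;
* **(D2)** $D(F_1+F_2)(z)\subseteq DF_1(z)+DF_2(z)$;
* **(D3)** $D(F\circ A)(z)\subseteq A^\top DF(Az)$ for every surjective linear map $A$.

Examples are $\partial$, $\bar\partial$, $\partial^\diamond$ and the symmetric subdifferential $\partial F\cup-\partial(-F)$.

The mapping $S$ is *inner semicontinuous* at $\bar z\in\operatorname{gph}S$ if $\operatorname{dist}(\bar y,S(x))\to0$ as $x\to\bar x$. It is *inner calm* there if this distance is $O(\|x-\bar x\|)$.

We call $\bar z\in\operatorname{gph}S$ a *qualified solution* if $\bar x$ is locally optimal for (P), $S$ is inner semicontinuous at $\bar z$, and the following Mangasarian–Fromovitz CQs hold:

$$\Big[\sum_{j\in J}\alpha_j\nabla G_j(\bar x)=0,\ \alpha\ge0\Big]\Rightarrow\alpha=0,\qquad\Big[(u,0)\in\sum_{i\in I}\beta_i\partial g_i(\bar z),\ \beta\ge0\Big]\Rightarrow\beta=0. \tag{2.2}$$

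The CQs of [18, Theorem 3.2] imply (2.2).

*Remark 2.1* (Pointwise inner semicontinuity) Theorem 3.2 of [18] is worded with inner semicontinuity "around" $\bar z$. The notion defined in that paper, and discussed in its Remark 3.1, is the pointwise one used here and in [6]. The stronger requirement that it hold at all nearby points of the graph is examined in Proposition 4.2(b) and Theorem 5.2.

The next lemma is a routine exact penalization.

**Lemma 2.1** *Let $\bar z$ be a qualified solution. Then $\operatorname{gph}S$ is closed near $\bar z$, and for large $\kappa$ the function*

$$Q(x,y):=f(x,y)-\kappa\sum_{i\in I}g_i(x,y)^++\kappa\sum_{j\in J}G_j(x)^+$$

*satisfies*

$$Q(\bar x,y)\le Q(\bar z)\le Q(z)\quad\text{for all }y\text{ near }\bar y\text{ and all }z\in\operatorname{gph}S\text{ near }\bar z. \tag{2.3}$$

*Proof* Consider the mapping $(x,y)\rightrightarrows\{x\}\times(g(x,y)+\mathbb R^p_+)$. By the Mordukhovich criterion [15, Example 9.44], it is metrically regular around $(\bar z,(\bar x,0))$ provided that $0\in(u,0)+\partial(\sum_{I}\beta_ig_i)(\bar z)$ and $\beta\ge0$ force $(u,\beta)=0$. This follows from (2.2) and the sum rule.

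Hence there are closed balls $U$, $V$ around $\bar x$, $\bar y$ and a constant $\ell$ with the following property. Each $(x,y)\in U\times V$ admits $y'$ with $g(x,y')\le0$ and $\|y-y'\|\le\ell\sum_Ig_i(x,y)^+$. For large $\kappa$ we get

$$f(x,y)-\kappa\sum_{i\in I}g_i(x,y)^+\le\varphi(x)\quad\text{on }U\times V, \tag{2.4}$$

with equality if $y\in S(x)$. This gives the first inequality in (2.3).

After shrinking $U$, each $S(x)$ with $x\in U$ meets $V$. Then $\varphi$ is the maximum over $V$ of the left side of (2.4), so it is Lipschitz on $U$. In particular, $\operatorname{gph}S$ is closed near $\bar z$.

The first CQ in (2.2) likewise places every $x$ near $\bar x$ within a constant multiple of $\sum_JG_j(x)^+$ of the feasible set. Therefore $\varphi(x)+\kappa\sum_JG_j(x)^+\ge\varphi(\bar x)$ for large $\kappa$, which is the second inequality. ■

The first assertion below is essentially [18, Theorem 3.2], proved there from the estimates in [13]. For the second, we extract a limiting direction of inner solutions, as is done in [9].

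**Proposition 2.2** *At a qualified solution $\bar z$, (1.1) holds with $D=\bar\partial$. If $S$ is inner calm at $\bar z$, it holds with $D=\partial^\diamond$.*

*Proof* Fix a direction $(d,e)$. Take $t_l\downarrow0$ and $y_l\in S(\bar x+t_ld)$ with $y_l\to\bar y$. By (2.3), for large $l$,

$$Q(\bar x+t_ld,y_l)-Q(\bar x,y_l-t_le)\ge0.$$

Thus $Q^\circ(\bar z;(d,e))\ge0$. Under inner calmness we may assume $(y_l-\bar y)/t_l\to e'$, and the choice $w=(0,e'-e)$ gives $Q^\diamond(\bar z;(d,e))\ge0$. So $0\in DQ(\bar z)$ in each case.

Both subdifferentials satisfy (D2) and $D(\lambda F)=\lambda DF$ for real $\lambda$. They also satisfy $D(F^+)\subseteq[0,1]\,DF$, because $a^+-b^+\le(a-b)^+$. This yields (1.1). ■

We shall use three facts from topology. A map is *null-homotopic* if it is homotopic to a constant.

* **(T1)** (Brouwer) The inclusion of a sphere $\{\|x\|=\rho\}$ into $\mathbb R^n\setminus\{0\}$ is not null-homotopic.
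* **(T2)** (Borsuk [2]) A null-homotopic map from a closed subset of $\mathbb R^N$ into a sphere, or into $\mathbb R^n\setminus\{0\}$, extends continuously to $\mathbb R^N$ with the same target.
* **(T3)** (Cellina [3]) Let a set-valued mapping from a compact metric space to $\mathbb R^m$ have a compact graph and nonempty convex values. Then every neighbourhood of its graph contains the graph of a continuous function.

## 3. Minmax programs with inner semicontinuous or inner calm solution mappings

We now show that both parts of Proposition 2.2 are optimal. The test problems are static: $x$ is free and $y$ ranges over a ball whose centre is the only inner solution at $\bar x$. No constraint is active, so stronger CQs would not help.

**Theorem 3.1** (Minimality of the Clarke subdifferential under inner semicontinuity) *Let $D$ be a subdifferential such that (1.1) holds at every qualified solution of every problem (P). Then*

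$$\bar\partial F(z)\subseteq DF(z)$$

*for every locally Lipschitz function $F$ and every point $z$.*

*Proof* Fix $F:\mathbb R^n\to\mathbb R$, a point $\bar y$ and $\xi\in\bar\partial F(\bar y)$. We construct a program whose KKT conditions force $\xi\in DF(\bar y)$.

*Step 1: nearby increments of $F$ dominate $\xi$.* We claim that for each integer $l\ge1$ there is $\delta_l>0$ with

$$\max_{\|y-\bar y\|\le1/l}\,[F(x+y)-F(y)]\ \ge\ \langle\xi,x\rangle-\frac{\|x\|}{l}\qquad\text{for }\|x\|\le\delta_l. \tag{3.1}$$

By (2.1), $\xi=\sum_sv_s\xi_s$ is a finite convex combination of limits of gradients. Choose points of differentiability $y_s$ with $\|y_s-\bar y\|\le1/l$ and $\|\nabla F(y_s)-\xi_s\|\le1/(2l)$. For small $x$ and all $s$,

$$F(x+y_s)-F(y_s)\ge\langle\xi_s,x\rangle-\|x\|/l.$$

Averaging with the weights $v_s$ proves (3.1). We may assume that $\delta_l$ decreases strictly to $0$.

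*Step 2: two correction terms.* Put

$$b(y):=\sum_{j\ge1}2^{-j}\,\frac{\delta_j}{j}\,\big[(\|y-\bar y\|-1/j)^+\big]^2 .$$

This function is $C^1$, vanishes at $\bar y$ and is positive elsewhere. If $\|y-\bar y\|\le1/l$, only the terms with $j>l$ contribute, so

$$b(y)\le\delta_{l+1}/l. \tag{3.2}$$

Let $\mu:[0,\infty)\to[0,2]$ be continuous and nondecreasing, with $\mu(0)=0$ and $\mu(\delta_{l+1})=2/l$ for all $l\ge1$. Put

$$a(x):=\int_0^{2\|x\|}\mu(t)\,dt .$$

Then $a$ is convex and $C^1$, with $a(0)=0$, $\nabla a(0)=0$ and $a(x)\ge\|x\|\,\mu(\|x\|)$.

*Step 3: the program.* Take no outer constraint, let $g(x,y):=\|y-\bar y\|^2-1$, and set

$$f(x,y):=F(x+y)-\big[F(y)+b(y)\big]+\big[a(x)-\langle\xi,x\rangle\big]. \tag{3.3}$$

Since $f(0,\cdot)=-b$, we have $\varphi(0)=0$ and $S(0)=\{\bar y\}$. The inner feasible set is a fixed compact ball, so $S$ has nonempty, uniformly bounded values and a closed graph. It is therefore inner semicontinuous at $(0,\bar y)$.

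For $\delta_{l+1}\le\|x\|\le\delta_l$, (3.1) and (3.2) give

$$\varphi(x)\ \ge\ a(x)-\frac{\|x\|}{l}-\frac{\delta_{l+1}}{l}\ \ge\ \|x\|\Big(\mu(\|x\|)-\frac2l\Big)\ \ge\ 0 .$$

Thus $(0,\bar y)$ is a qualified solution.

*Step 4: the KKT conditions.* As no constraint is active, (1.1) reads $0\in Df(0,\bar y)$. Apply (D2) and (D3) to the three terms of (3.3), and (D1) to the last of them. The middle term contributes nothing to the $x$-component. That component therefore gives $0\in DF(\bar y)-\xi$. ■

*Remark 3.1* (Differentiable data) Take $F(t)=t^2\sin(1/t)$ with $F(0)=0$, and let $\bar y=0$ and $\xi=1$. The function (3.3) is then locally Lipschitz and everywhere differentiable on $\mathbb R^2$, and its gradient at the qualified solution is $(-1,0)$. Hence, under pointwise inner semicontinuity, the smooth KKT conditions of [18, Corollary 5.2] do not extend to differentiable Lipschitz data.

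*Remark 3.2* (Signs and constraints) If $D$ is a subdifferential, so is $F\mapsto-D(-F)$. Writing the conditions in terms of $-f$ therefore gains nothing.

Nor can one use a smaller subdifferential for the constraints only. Construct $f$ from $-F$ and $-\xi$, and let the inner problem maximize a new variable $t$ subject to $t-f(x,y)\le0$ and $\|y-\bar y\|^2\le1$. The multiplier of the new constraint must be positive, and the $x$-component of (1.1) again gives $\xi\in DF(\bar y)$.

**Theorem 3.2** (Minimality of the Michel–Penot subdifferential under inner calmness) *Let $D$ be a subdifferential with closed values such that (1.1) holds at every qualified solution at which $S$ is inner calm. Then $\partial^\diamond F(z)\subseteq DF(z)$ whenever the locally Lipschitz function $F$ is directionally differentiable at $z$.*

*Proof* Let $H:=F'(\bar y;\cdot)$ exist, and fix $\xi\in\partial^\diamond F(\bar y)$ and $\varepsilon>0$. Since $F$ is locally Lipschitz, $H$ is Lipschitz and

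$$F(\bar y+w)=F(\bar y)+H(w)+o(\|w\|).$$

Hence $F^\diamond(\bar y;d)=\sup_w[H(w+d)-H(w)]$. By compactness of the unit sphere, there is $R>0$ such that each unit vector $d$ admits $w\in R\mathbb B$ with

$$H(w+d)-H(w)>\langle\xi,d\rangle-\varepsilon .$$

Keep the constraint of the previous proof and set

$$f(x,y):=F(x+y)-\Big[F(y)+\frac{\varepsilon}{R}\|y-\bar y\|\Big]+\big[3\varepsilon\|x\|-\langle\xi,x\rangle\big].$$

Again $\varphi(0)=0$ and $S(0)=\{\bar y\}$. Testing $x=td$ against $y=\bar y+tw$ gives $\varphi(td)\ge\varepsilon t-o(t)$, uniformly in unit vectors $d$. So $0$ is locally optimal.

Let $L$ be a Lipschitz constant of $F$ on $\bar y+2\mathbb B$. For $\|x\|\le1$ and $y\in S(x)$, the inequality $f(x,y)\ge f(x,\bar y)$ gives $(\varepsilon/R)\|y-\bar y\|\le2L\|x\|$. Thus $S$ is inner calm at $(0,\bar y)$.

As in Step 4 above, (1.1) implies $\xi\in DF(\bar y)+3\varepsilon\mathbb B$. Let $\varepsilon\downarrow0$. ■

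## 4. Minmax programs with essential solution mappings

By Theorem 3.2, even a linear rate in the inner semicontinuity leaves us with a convex set of subgradients. We show next that a topological hypothesis removes the need for convexity.

A *smoothing* of $F$ at $z$ is a sequence of $C^1$ functions $F^\nu$ on a neighbourhood of $z$ that converge uniformly to $F$ and have uniformly bounded gradients. Following Warga [17], its *derivate container* is

$$\Delta F(z):=\{\lim\nabla F^{\nu_l}(z_l)\mid \nu_l\to\infty,\ z_l\to z\}.$$

We say that the *container conditions* hold at $\bar z$ if (1.1) holds with $\Delta f(\bar z)$ and $\Delta g_i(\bar z)$ for every choice of smoothings of $f$ and the $g_i$.

We call $S$ *essential* at $\bar z$ if every neighbourhood of $\bar z$ contains a nonempty compact set $K\subseteq\operatorname{gph}S\cap\{x\ne\bar x\}$ for which the projection

$$K\to\mathbb R^n\setminus\{\bar x\},\qquad(x,y)\mapsto x,$$

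is not null-homotopic.

The next proof is a local form of the deformation argument behind the saddle point theorem [14]. A related stability of topological critical points under uniform limits is proved by Vichery [16] for his homological subdifferential.

**Theorem 4.1** (KKT conditions without convexification) *If $\bar z$ is a qualified solution and $S$ is essential at $\bar z$, then the container conditions hold at $\bar z$.*

*Proof* Assume $\bar z=0$ and put $W(x,y):=Q(x,y)-Q(0)+\|x\|^2$. By Lemma 2.1, on some ball $r_0\mathbb B$ we have

$$W(0,y)\le0,\qquad W(x,y)>0\ \text{ if }(x,y)\in\operatorname{gph}S\text{ and }x\ne0. \tag{4.1}$$

In $Q(x,y)$, replace $f$ and the $g_i$ by their smoothings, and replace $t^+$ by $\chi_\nu(t):=\frac12(t+\sqrt{t^2+\nu^{-2}})$. For small $r_0$, this gives $C^1$ functions $W^\nu$ converging uniformly to $W$ on $r_0\mathbb B$.

We claim that for all $r\in(0,r_0)$ and $c>0$,

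$$\min_{r\mathbb B}\|\nabla W^\nu\|<c\quad\text{for all large }\nu. \tag{4.2}$$

Suppose this fails for some $r$ and $c$. Choose $\rho\in(0,r/2)$ with $W\ge-cr/8$ on $\rho\mathbb B$. Take $K\subseteq\rho\mathbb B$ as in the definition of essentiality. By (4.1), $\delta:=\min_KW>0$. Fix $\nu$ such that $\|\nabla W^\nu\|\ge c$ on $r\mathbb B$ and

$$\eta:=\max_{r\mathbb B}|W^\nu-W|<\min\{\delta/2,\ cr/16\}.$$

Extend $\nabla W^\nu/\|\nabla W^\nu\|$ from $r\mathbb B$ to the whole space by composing with the projection onto this ball, and mollify. We obtain a smooth vector field $V$ with $\|V\|\le1$ everywhere and $\langle\nabla W^\nu,V\rangle\ge c/2$ on $r\mathbb B$. Its flow $\Phi_t$ maps $\rho\mathbb B$ into $r\mathbb B$ for $0\le t\le r/2$. For such $t$ and all $z\in\rho\mathbb B$,

$$W(\Phi_t(z))\ge W(z)+ct/2-2\eta .$$

The right side is positive if $z\in K$. It is also positive for all $z\in\rho\mathbb B$ if $t=r/2$. In both cases, (4.1) shows that the $x$-component of $\Phi_t(z)$ is nonzero.

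The projection $K\to\mathbb R^n\setminus\{0\}$ is thus homotopic to a map that extends to the ball $\rho\mathbb B$. It is therefore null-homotopic. This contradiction proves (4.2).

By (4.2), there are $\nu_l\to\infty$ and $z_l\to0$ with $\nabla W^{\nu_l}(z_l)\to0$. Expand this gradient by the chain rule. The coefficients $\kappa\chi_{\nu_l}'$ lie in $[0,\kappa]$ and all gradients involved are bounded. Passing to a subsequence gives (1.1) with the containers. ■

**Proposition 4.2** (Sufficient conditions for essentiality) *Let $\bar z$ be a qualified solution. Then $S$ is essential at $\bar z$ in each of the following cases:*

*(a) $n=1$;*

*(b) $n=2$, $\bar y$ is isolated in $S(\bar x)$, and $S$ is inner semicontinuous at all points of its graph near $\bar z$;*

*(c) $S$ has a continuous selection $s$ near $\bar x$ with $s(\bar x)=\bar y$;*

*(d) $S(x)$ is convex for all $x$ near $\bar x$.*

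*Proof* Assume $\bar z=0$. For small $r>0$ and sufficiently small $\rho\in(0,r)$, the set

$$K:=\{(x,y)\in\operatorname{gph}S\mid\|x\|=\rho,\ \|y\|\le r\}$$

is compact by Lemma 2.1. By inner semicontinuity it projects onto the sphere $\{\|x\|=\rho\}$. Suppose that this projection is null-homotopic in $\mathbb R^n\setminus\{0\}$.

(a) The image would lie in one component of $\mathbb R\setminus\{0\}$. But it equals $\{\pm\rho\}$.

(b) Take $r$ so small that $S(0)\cap r\mathbb B=\{0\}$. Since the graph is locally closed, $\|y\|<r$ on $K$ for small $\rho$. By homotopy lifting, there is a continuous $\theta:K\to\mathbb R$ with $x=\rho(\cos\theta,\sin\theta)$. Let it attain its maximum $\theta_0$ at $(x_0,y_0)$.

Rotate $x_0$ by an angle $t>0$ to obtain $x_t$. Inner semicontinuity at $(x_0,y_0)$ provides points $(x_t,y_t)\in K$ tending to $(x_0,y_0)$ as $t\downarrow0$. By continuity, $\theta(x_t,y_t)=\theta_0+t$ for small $t$. This contradicts maximality.

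(c) For small $\rho$, the map $x\mapsto(x,s(x))$ sends the sphere into $K$. Its composition with the projection is the inclusion, which contradicts (T1).

(d) By (T2), the projection extends to a continuous $E:\mathbb R^{n+m}\to\mathbb R^n\setminus\{0\}$. By (T3), there is a continuous function $s$ on the sphere whose graph is so close to $K$ that $\|E(x,s(x))-x\|<\rho$. The inclusion of the sphere is then homotopic, along segments, to a map that factors through $\mathbb R^{n+m}$. This contradicts (T1). ■

Case (d) covers unique inner solutions for all nearby $x$, as well as inner problems in which $-f$ and the $g_i$ are quasiconvex in $y$.

The next corollary shows that the lower bound of Theorem 3.1 really fails for essential solution mappings. Its subdifferential is a variant of the mollifier subgradients of Ermoliev, Norkin and Wets [5].

**Corollary 4.3** (A strict improvement on the Clarke subdifferential) *There is a subdifferential $\partial_\gamma\subseteq\bar\partial$, which takes a nonconvex value on a piecewise linear function of two variables, such that (1.1) holds with $D=\partial_\gamma$ at every qualified solution where $S$ is essential.*

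*Proof* Modify $F$ away from $z$ so that it is globally Lipschitz. Let $\partial_\gamma F(z)$ consist of all limits of $\mathbb E\,\nabla F(Z_l)$, where the $Z_l$ are nondegenerate Gaussian vectors with means tending to $z$ and covariances tending to $0$. These limits do not depend on the modification.

By (2.1) they lie in $\bar\partial F(z)$, which gives (D1). Rule (D2) follows by passing to subsequences. Rule (D3) holds because surjective linear images of nondegenerate Gaussian vectors are again nondegenerate Gaussian. The set $\partial_\gamma F(z)$ includes the container of the smoothing by Gaussian convolution, so Theorem 4.1 gives (1.1).

Now let

$$F(z):=\max\{0,\ z_1-2|z_2|,\ z_2-2|z_1|\}.$$

Its gradients are $0$, $(1,\pm2)$ and $(\pm2,1)$, and all belong to $\partial_\gamma F(0)$. The gradient is $(1,2)$ on the cone $C_1=\{0<-2z_2<z_1\}$ and $(2,1)$ on the cone $C_2=\{0<-2z_1<z_2\}$.

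Suppose that their midpoint $(3/2,3/2)$ belongs to $\partial_\gamma F(0)$. The other gradients have coordinate sum at most $0$, so the corresponding $Z_l$ lie in each of $C_1$ and $C_2$ with probability tending to $1/2$.

Put $u=z_1+z_2$ and $v=z_1-z_2$. Then $v>0$ on $C_1$, $v<0$ on $C_2$, and $|v|/3\le u\le|v|$ on both. Rescale $Z_l$ so that $v(Z_l)$ has variance $1$. Its mean must tend to $0$, and so the pairs $(u(Z_l),v(Z_l))$ are tight. A subsequence converges in law to a possibly degenerate Gaussian pair $(U,V)$, with $V$ standard normal and $U\ge|V|/3$ almost surely. A nonnegative Gaussian variable is constant, so $V$ is bounded. This is a contradiction. ■

## 5. Minmax programs with homogeneous or Lipschitzian solution mappings

We finally show that the topological hypothesis cannot be dropped. Call $T:\mathbb R^n\rightrightarrows\mathbb R^m$ *conic* if it has nonempty values, its graph is a closed cone, and $T(0)=\{0\}$. By compactness, $\|y\|$ is then bounded by a constant multiple of $\|x\|$ on the graph.

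Put $S_T(x):=\{x\}\times T(x)$. This mapping is inner calm at the origin. It is essential there if and only if $T$ is, since the two graphs are homeomorphic by a map that preserves $x$.

**Theorem 5.1** (Exactness of the homotopy condition) *For a conic mapping $T$, the following are equivalent:*

*(i) $T$ is essential at the origin;*

*(ii) the container conditions hold at the origin for every problem (P) that has solution mapping $S_T$ and the origin as a qualified solution.*

*If (i) fails, there is an unconstrained problem with Lipschitz objective $f$, solution mapping $S_T$ and value function $\varphi(x)=\|x\|$, together with a smoothing of $f$ satisfying $\|\nabla_xf^\nu\|\ge1/2$ everywhere.*

*Proof* Theorem 4.1 shows that (i) implies (ii). It remains to prove the last assertion, so assume that (i) fails. The inner variable will be $w\in\mathbb R^{n+m}$.

*Step 1: a field of unit vectors.* Let

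$$K:=\{w=(u,y)\in\operatorname{gph}T\mid 1/2\le\|w\|\le1\}.$$

On this compact set $u\ne0$. Since $K$ can be scaled into any neighbourhood of the origin, the map $w\mapsto u/\|u\|$ from $K$ to the unit sphere is homotopic to a constant $e$.

Define $\pi(w):=u/\|u\|$ near $K$ and $\pi(w):=e$ near $\frac14\mathbb B$. This map is smooth near $A:=K\cup\frac14\mathbb B$ and null-homotopic on $A$. By (T2), $\pi|_A$ has a continuous extension $E_0$ from $\mathbb R^{n+m}$ to the unit sphere of $\mathbb R^n$.

Take a smooth $E_1$ with $\|E_1-E_0\|<1/2$. Take also a smooth cutoff $\zeta$ with values in $[0,1]$, equal to $1$ on $A$ and supported where $\|\pi-E_0\|<1/2$. Normalizing $\zeta\pi+(1-\zeta)E_1$ gives a smooth map $E$ with

$$\|E\|\equiv1,\qquad E(u,y)=u/\|u\|\ \text{ on }K,\qquad E=e\ \text{ on }\tfrac14\mathbb B .$$

Let $L$ bound the norm of its derivative on $\mathbb B$, and put $\varepsilon:=1/(4L+4)$.

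*Step 2: smooth functions with large $x$-gradient.* For $\delta\ge0$ and $w\ne0$, set

$$R:=\big(\|x\|^2+\|w\|^2+\delta^2\big)^{1/2},\qquad q:=\Big(\frac{\|w\|}{R}\Big)^{\varepsilon}\frac{w}{\|w\|}.$$

Set $q:=0$ if $w=0$, and define

$$h_\delta(x,w):=\langle E(q),x\rangle .$$

Let $\delta>0$. Then $q$ is continuous, takes values in $\mathbb B$, and is smooth for $w\ne0$. Since $E(q)$ is constant on the open set $\{\|q\|<1/4\}$, which contains $\{w=0\}$, the function $h_\delta$ is smooth. For $w\ne0$, the Jacobians of $q$ are

$$q_x'=-\varepsilon\,\frac{q\,x^\top}{R^2},\qquad q_w'=\frac{\|q\|}{\|w\|}\Big(\mathrm{Id}-(1-\varepsilon)\frac{ww^\top}{\|w\|^2}-\varepsilon\frac{ww^\top}{R^2}\Big).$$

The first formula gives

$$\|\nabla_xh_\delta-E(q)\|\le L\varepsilon\le1/4. \tag{5.1}$$

The symmetric matrix in parentheses has eigenvalues in $[0,1]$, so $\|q_w'\|\le1/\|w\|$. Where $\|q\|\ge1/4$ we have $\|w\|\ge4^{-1/\varepsilon}\|x\|$, and hence $\|\nabla_wh_\delta\|\le4^{1/\varepsilon}L$. Elsewhere $\nabla_wh_\delta=0$.

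The functions $h_\delta$ therefore share a Lipschitz constant. They converge pointwise to $h_0$ as $\delta\downarrow0$. So the convergence is locally uniform and $h_0$ is Lipschitz.

*Step 3: the program.* Clearly $h_0(x,w)\le\|x\|$, with equality if $x=0$. If $x\ne0$ and $w\in S_T(x)$, then $\|w\|\ge\|x\|$. For $\delta=0$, the vector $q$ is then a positive multiple of $w$ with $1/2\le\|q\|\le1$. Thus $q\in K$, $E(q)=x/\|x\|$ and $h_0(x,w)=\|x\|$.

Let $d(x,w)$ be the distance from $(x,w)$ to the closed set $\operatorname{gph}S_T$, and put

$$f:=h_0-\tfrac14\,d .$$

Then $f(x,w)\le\|x\|$, with equality exactly on $\operatorname{gph}S_T$. Hence $\varphi(x)=\|x\|$ and $S=S_T$, and the origin is a qualified solution.

Let $d^\nu$ be mollifications of $d$, so that $\|\nabla d^\nu\|\le1$. Then $f^\nu:=h_{1/\nu}-d^\nu/4$ is a smoothing of $f$. By (5.1),

$$\|\nabla_xf^\nu\|\ge1-\tfrac14-\tfrac14=\tfrac12 .\qquad■$$

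In [18, Remark 3.1], the Lipschitz-like property of $S$ is offered as a way to secure inner semicontinuity. Whether it also secures the container conditions depends on the number of outer variables.

**Theorem 5.2** (Dimension thresholds) *Fix $n\ge1$, and consider qualified solutions with $S(\bar x)=\{\bar y\}$ of problems with $n$ outer variables and any number of inner variables.*

*(a) The container conditions hold at all of them if and only if $n=1$. The same is true if $S$ is required to be inner calm at $\bar z$.*

*(b) They hold at all of those for which $S$ is Lipschitz in the Hausdorff metric if and only if $n\le2$. The same is true if $S$ is only required to be inner semicontinuous at all points of its graph near $\bar z$.*

*Proof* The positive assertions follow from Theorem 4.1 and Proposition 4.2(a,b). By Theorem 5.1, it suffices to find a conic mapping that is not essential for $n=2$, and a Lipschitz one for each $n\ge3$.

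For $n=2$, take

$$T(x):=\{\|x\|\theta\mid\theta\in[0,2\pi],\ x=\|x\|(\cos\theta,\sin\theta)\}.$$

This mapping is conic. The angle $\theta=y/\|x\|$ is continuous on the part of the graph where $x\ne0$. Shrinking it to $0$ deforms the projection into a half-axis, so $T$ is not essential.

Now let $n\ge3$ and put

$$C:=\Big\{v\in\mathbb R^n\ \Big|\ \sum_iv_i=1,\ \|v\|_\infty\le5\Big\}.$$

For a unit vector $u$ and $v\in C$, linear programming duality gives

$$\sigma(u,v):=\min_{t\ge0}\|v+tu\|_\infty=\max\{\langle c,v\rangle\mid\|c\|_1\le1,\ \langle c,u\rangle\ge0\}. \tag{5.2}$$

A minimizing $t$ satisfies $t\|u\|_\infty\le10$, so $t\le M:=10\sqrt n$. Hence $\sigma$ is continuous, and it is $M$-Lipschitz in $u$. Define

$$T(u):=\{v\in C\mid\sigma(u,v)\ge1\},\qquad T(\lambda u):=\lambda T(u)\quad(\lambda\ge0).$$

Call a vector $c$ *sparse* if $\|c\|_1=1$ and $c$ has at most two nonzero entries. Every sparse $c$ admits $v^c\in C$ with $\langle c,v^c\rangle=2$. Indeed, start from the vector with entries $2\operatorname{sign}c_i$. Since $n\ge3$, some $c_i$ vanishes, and we change that entry to make the coordinates sum to $1$. Its new value lies in $[-3,5]$.

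*The mapping is conic.* Given $u$, choose $c=\pm e_1$ with $\langle c,u\rangle\ge0$. Then $v^c\in T(u)$ by (5.2), so the values are nonempty. The graph is a closed cone because $\sigma$ is continuous and $C$ is compact.

*The mapping is Lipschitz.* Let $v\in T(u)$. The maximum in (5.2) is attained at a vertex $c$ of the intersection of the $\ell_1$-ball with a half-space. Such a vertex lies on an edge of the $\ell_1$-ball, so it is sparse. For $s\in[0,1]$, the point $v_s:=(1-s)v+sv^c$ lies in $C$ and satisfies

$$\sigma(u,v_s)\ge\langle c,v_s\rangle\ge1+s .$$

Let $u'$ be another unit vector and put $s:=M\|u-u'\|$. If $s\le1$, then $v_s\in T(u')$, and therefore

$$\operatorname{dist}(v,T(u'))\le M\operatorname{diam}(C)\,\|u-u'\| .$$

If $s>1$, this bound is trivial. So $T$ is Lipschitz and bounded on the unit sphere. Its homogeneous extension is then Lipschitz on $\mathbb R^n$, and so is $S_T$.

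*The mapping is not essential.* Let $x\ne0$ and $y\in T(x)$. The point $v:=y/\|x\|$ lies in $C$, and by (5.2) it is not a nonpositive multiple of $x$. Hence the segment from $x$ to $v$ avoids the origin. The segment from $v$ to $e_1$ lies in $C$ and avoids the origin too. Moving along these two segments is a homotopy from the projection to a constant. ■

## 6. Conclusions

Under pointwise inner semicontinuity, the Clarke subdifferential in the KKT conditions of [18] cannot be reduced, for any function at any point, by a subdifferential satisfying (D1)–(D3). Under inner calmness it can be reduced to the Michel–Penot subdifferential. At points of directional differentiability, no closed-valued subdifferential does better.

Arbitrary derivate containers can be used when the solution mapping is essential. At qualified solutions, convex solution sets and continuous selections through the reference point ensure this in every dimension. Lipschitz continuity, with a unique inner solution at the reference point, ensures it only for one or two outer variables.

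We have not determined whether a smallest subdifferential exists for the class of essential solution mappings, or for those that are inner semicontinuous on a whole neighbourhood.
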